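# Gradient sliding for convex optimization in mismatched geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that gradient evaluations can still be skipped when a mismatch between the feasible set and the norm makes the classical rates suboptimal. We first develop a level gradient sliding method for a sum of convex functions, each with its own oracle, norm and degree of smoothness. In place of a prox-function, the method uses a rule for selecting points from nested convex sets. We then prove that, on every compact convex set, a single rule can be stable in all the given norms at once, up to logarithmic factors. For two functions on the simplex with Euclidean smoothness constants $L$ and $M$, this gives an $\varepsilon$-solution with $\tilde{\mathcal O}((L/\varepsilon)^{1/3})$ gradients of the first and $\tilde{\mathcal O}((M/\varepsilon)^{1/3})$ gradients of the second. On $\ell_p$ balls with $p\le2$, and with a different $\ell_q$ norm ($q\ge p$) for each summand, all the oracle counts are simultaneously optimal up to logarithmic factors. We also treat strongly convex and bilinear saddle point problems.

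## 1 Introduction

We show that the separation of oracle complexities known as gradient sliding requires neither a prox-function nor a common norm. The question comes from the problem

$$\min_{x\in X}\ f(x)+h(x),\tag{1.1}$$

where $X$ is a closed convex subset of the standard simplex, and $f$ and $h$ are convex functions whose gradients are Lipschitz in the Euclidean norm with constants $L\le M$. Lan and Ouyang [10] tested their accelerated gradient sliding (AGS) method on a portfolio problem of this form. AGS finds an $\varepsilon$-solution with

$$\mathcal O\big(\sqrt{L/\varepsilon}\big)\quad\text{and}\quad\mathcal O\big(\sqrt{M/\varepsilon}\big)\tag{1.2}$$

evaluations of $\nabla f$ and $\nabla h$, respectively. Sliding originates in [9]. It has since been extended to several summands [7], Hölder smoothness [18] and unknown constants [20], in each case with the classical exponents.

The simplex is much smaller than a Euclidean ball, and the classical exponents are now known to be suboptimal on it. Martínez-Rubio and Guzmán [15] obtained faster nonsmooth rates for such mismatched geometries by a reduction to chasing nested convex bodies. Martínez-Rubio et al. [13] and Loginov et al. [11] obtained the smooth rates asked for in [5]. Applied to the sum in (1.1), these results give

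$$\tilde{\mathcal O}\big(((L+M)/\varepsilon)^{1/3}\big)\tag{1.3}$$

evaluations of both gradients. The exponent is better than in (1.2), but $M$ again determines how often $\nabla f$ is computed. It is natural to ask whether each summand can have its own improved rate, and whether this remains possible when the summands are regular in different norms.

To answer these questions, we study the problem

$$\phi^*:=\min_{x\in X}\Big\{\phi(x):=\sum_{i=1}^m f_i(x)\Big\}.\tag{1.4}$$

Here $X\subset\mathbb R^n$ is any compact convex set, and $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(m)}$ are any norms. The oracle of the convex function $f_i$ returns a linearization $l_{f_i}(u,x)=f_i(u)+\langle f_i'(u),x-u\rangle$ satisfying

$$0\le f_i(x)-l_{f_i}(u,x)\le\frac{L_i}{1+\nu_i}\|x-u\|_{(i)}^{1+\nu_i}\qquad\forall x,u\in X,\tag{1.5}$$

where $\nu_i\in[0,1]$. Smooth functions have $\nu_i=1$, and Lipschitz functions have $\nu_i=0$.

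We describe the geometry by the guarantee that subgradient and cutting-plane methods provide. A *$k$-step localization scheme of accuracy $\rho$* chooses trial points $c_1,\dots,c_k\in X$ in turn. After each $c_l$ it receives an arbitrary answer $g_l$ of unit dual norm, and it must ensure that

$$\min_{l\le k}\ \langle g_l,c_l-x\rangle\le\rho\qquad\forall x\in X.\tag{1.6}$$

We call $X$ *$(N,r)$-localizable* in a norm if, for every $k\le N$, it has a $k$-step scheme of accuracy $Nr/k$. For example, accuracies $Rk^{-s}$ with $s\le1$ give $r=RN^{-s}$.

Firstly, we prove a sliding theorem that uses such schemes as black boxes. If $X$ is $(N_i,r_i)$-localizable in $\|\cdot\|_{(i)}$ for each $i$, then $\tilde{\mathcal O}(N_i)$ calls to the oracle of each $f_i$ suffice to reach the error

$$\tilde{\mathcal O}\Big(\sum_{i=1}^m\frac{L_i\,r_i^{1+\nu_i}}{N_i^{\nu_i}}\Big).\tag{1.7}$$

No relation between the norms or the schemes is assumed, and the hidden factors do not depend on $n$. The main step is a geometric result: algorithms for chasing nested convex bodies in different norms can be merged into one algorithm that is nearly as good in each norm.

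Secondly, we apply (1.7) to $\ell_p$ balls and obtain simultaneously optimal oracle counts, up to logarithmic factors. For (1.1), the counts are

$$\tilde{\mathcal O}\big((L/\varepsilon)^{1/3}\big)\quad\text{and}\quad\tilde{\mathcal O}\big((M/\varepsilon)^{1/3}\big).\tag{1.8}$$

For the bilinear saddle point problem of [10], posed on the simplex, we need $\tilde{\mathcal O}(\varepsilon^{-1/3})$ gradients and $\tilde{\mathcal O}(\varepsilon^{-2/3})$ operator evaluations. The corresponding bounds in [10] are $\mathcal O(\varepsilon^{-1/2})$ and $\mathcal O(\varepsilon^{-1})$. We know of no earlier separate bounds of the form (1.7) or (1.8).

Several ingredients come from earlier work. For one summand, our method is a variant of the methods in [11, 13], in the spirit of the accelerated level methods of [8]. Its recursion follows [7, 10]. Indexing hypotheses by the times of their mistakes is a device from online learning [1, 19], and [14] connects sequential dimensions with nonsmooth oracle complexity. Multiscale exponential weights appear in [3, 4]. Our additions are a sliding recursion that shares one selection rule among all its loops, and a rule that serves arbitrary norms at once.

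Section 2 presents the sliding method, and Section 3 constructs the selection rule and proves (1.7). Section 4 contains the applications and lower bounds. Section 5 concludes.

### Notation and terminology

We write $\|\cdot\|_p$ for the $\ell_p$ norm and $\|\cdot\|_{(i),*}$ for the dual of $\|\cdot\|_{(i)}$. The diameter of $X$ in $\|\cdot\|_{(i)}$ is $D_i$. An $\varepsilon$-solution is a point $x\in X$ with $\phi(x)-\phi^*\le\varepsilon$. Complexity means the number of oracle calls.

The budgets $N_i$ are powers of two, ordered so that $2\le N_1\le\dots\le N_m=:N$. The notation $\tilde{\mathcal O}$ hides factors polynomial in $m$ and in the logarithm of the largest budget.

A *selector* receives nonempty compact convex sets $X=Q_0\supseteq Q_1\supseteq\cdots$ one at a time, and returns $z_t\in Q_t$ before seeing $Q_{t+1}$. For $\delta>0$, it is *$(k,\delta)$-stable* in a norm if, on every input,

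$$\sum_{l=1}^k\|z_{t_l}-z_{s_l}\|\le k\delta\qquad\text{whenever } s_1\le t_1\le s_2\le\dots\le s_k\le t_k.\tag{1.9}$$

## 2 Level gradient sliding for composite convex optimization

In this section we assume that one selector is $(N_i,\delta_i)$-stable in $\|\cdot\|_{(i)}$ for every $i$. Define

$$\gamma_i:=1-4^{-1/N_i},\qquad e_i:=\frac{L_i\delta_i^{1+\nu_i}}{N_i^{\nu_i}},\qquad E_i:=\sum_{j\ge i}e_j .$$

The level gradient sliding (LGS) method works in stages. Each stage fixes a level $\lambda$, and either proves $\phi^*>\lambda$ or moves the objective value toward $\lambda$. As in AGS, a linearization of one summand is kept while the more frequently queried summands are processed. There are two differences. All loops cut the same set $Q$ and use the same selector. In addition, a whole inner loop is discarded if it ends too far from the point of linearization, although its cuts are retained.

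---

**Algorithm 1.** The level gradient sliding method

Choose $x_0\in X$. Let $x$ minimize $\sum_i l_{f_i}(x_0,\cdot)$ over $X$, and let $b$ be the minimum value. Set $\Delta=\Delta_0:=\sum_iL_iD_i^{1+\nu_i}$.

While $\Delta>\varepsilon$, perform the following stage.

1. Set $\lambda=b+\Delta/2$ and $Q=X$. Restart the selector, and let $z$ be its first point.
2. Set $x'=x$, and apply $x'\leftarrow\mathrm{Slide}(1,x')$ a total of $N_1$ times.
3. If step 2 was aborted, set $b\leftarrow\lambda$. Otherwise set $x\leftarrow x'$. In both cases set $\Delta\leftarrow3\Delta/4$.

Output $x$.

**Procedure** $\mathrm{Slide}(i,x)$. The variables $Q,z,\ell_1,\dots,\ell_m$ are global. Repeat the following *trial* until it is accepted.

1. Set $y=(1-\gamma_i)x+\gamma_iz$ and $\ell_i=l_{f_i}(y,\cdot)$.
2. If $i<m$, set $x^+=x$ and apply $x^+\leftarrow\mathrm{Slide}(i+1,x^+)$ a total of $N_{i+1}/N_i$ times.
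3. If $i=m$, set $Q\leftarrow\{u\in Q:\sum_j\ell_j(u)\le\lambda\}$. If $Q$ is empty, abort all running calls. Otherwise obtain a new $z\in Q$ from the selector, and set $x^+=(1-\gamma_m)x+\gamma_mz$.
4. Accept the trial and return $x^+$ if $\|x^+-y\|_{(i)}\le\gamma_i\delta_i$.

---

We first describe the progress made by one call. During $\mathrm{Slide}(i,\cdot)$, the function

$$\phi_i:=\sum_{j<i}\ell_j+\sum_{j\ge i}f_j$$

does not change. Note that $\phi_1=\phi$.

**Lemma 2.1.** *If $\mathrm{Slide}(i,x)$ returns $x^+$, then*

$$\phi_i(x^+)-\lambda-E_i\le(1-\gamma_i)\,[\phi_i(x)-\lambda-E_i].\tag{2.1}$$

*Proof.* We use downward induction on $i$, with $E_{m+1}=0$. In the accepted trial,

$$\phi_{i+1}(x^+)-\lambda-E_{i+1}\le(1-\gamma_i)\,[\phi_{i+1}(x)-\lambda-E_{i+1}].\tag{2.2}$$

For $i=m$, this holds because $\phi_{m+1}$ is affine and $\phi_{m+1}(z)\le\lambda$. For $i<m$, it follows from the induction hypothesis and the identity

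$$(1-\gamma_{i+1})^{N_{i+1}/N_i}=1-\gamma_i.\tag{2.3}$$

We have $\gamma_i\le2/N_i$ and $2^{\nu_i}\le1+\nu_i$. Hence (1.5) and the acceptance test give $\phi_i(x^+)\le\phi_{i+1}(x^+)+\gamma_ie_i$. Also $\phi_{i+1}(x)\le\phi_i(x)$. Substituting both inequalities into (2.2) proves (2.1). ∎

The next lemma bounds the work, including the discarded trials.

**Lemma 2.2.** *A stage calls the oracle of $f_i$ at most $(i+1)N_i$ times.*

*Proof.* By (2.3) and induction, every completed trial at depth $i$ has $x^+=(1-\gamma_i)x+\gamma_iu$, where $u$ is a convex combination of the points selected during that trial.

Suppose the trial starts with $z=z_s$ and is rejected. Then $\|u-z_s\|_{(i)}>\delta_i$, so some point $z_t$ selected in the trial has $\|z_t-z_s\|_{(i)}>\delta_i$. Trials at the same depth do not overlap. By (1.9), fewer than $N_i$ of them are rejected during the stage.

Let $n_i$ be the number of trials started at depth $i$, and put $n_0=N_0=1$. Every trial is either rejected or the last one of its call. Therefore

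$$n_i\le n_{i-1}N_i/N_{i-1}+N_i,$$

which gives $n_i\le(i+1)N_i$. Each trial at depth $i$ makes one call to the oracle of $f_i$. ∎

**Theorem 2.3.** *If $\varepsilon\ge6E_1$, then Algorithm 1 returns an $\varepsilon$-solution of (1.4). It calls the oracle of $f_i$ at most*

$$1+(i+1)N_i\big\lceil\log_{4/3}\max\{\Delta_0/\varepsilon,1\}\big\rceil$$

*times.*

*Proof.* We show that $b\le\phi^*\le\phi(x)\le b+\Delta$ between stages. Initially this follows from (1.5).

The set $Q$ always contains $\{u\in X:\phi(u)\le\lambda\}$. An abort therefore implies $\phi^*>\lambda$, and the invariant is preserved. Without an abort, $N_1$ applications of (2.1) give

$$\phi(x')\le\lambda+\tfrac14(\phi(x)-\lambda)+\tfrac34E_1\le b+\tfrac12\Delta+\tfrac18\Delta+\tfrac18\Delta=b+\tfrac34\Delta .$$

The bound on the calls follows from Lemma 2.2. ∎

## 3 Stable selectors for several norms

It remains to find a selector that is stable in all the norms. We begin by noting that localizability is necessary for this.

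**Lemma 3.1.** *If $X$ has an $(N,\delta)$-stable selector in some norm, then it is $(N,2\delta)$-localizable in that norm.*

*Proof.* Fix $k\le N$ and let $\rho=2N\delta/k$. Use the trial points $c_l=z_{l-1}$, and give the selector the sets $Q_l=\{x\in Q_{l-1}:\langle g_l,c_l-x\rangle\ge\rho\}$. If $Q_k$ were nonempty, the selector would move by at least $k\rho>N\delta$. Hence some $Q_l$ with $l\le k$ is empty, and (1.6) holds for any choice of the remaining trial points. ∎

Our construction for the converse uses a probability distribution on a tree. Consider a finite rooted tree whose leaves all have depth $J$, and set $V=0$ at the leaves. For a node $v$ of depth $j-1$ and its children $w$, define

$$V(v):=2^{-j}\ln\sum_{w}e^{2^jV(w)},\qquad P(w\mid v):=e^{2^j(V(w)-V(v))}.\tag{3.1}$$

These transition probabilities define a law $P$ on the leaves. Let $P_j$ be the law of the ancestor at depth $j$, and let $\Psi:=V(\text{root})$. If each node of depth $j-1$ has at most $b_j$ children, then

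$$0\le\Psi\le\sum_{j=1}^J2^{-j}\ln b_j.\tag{3.2}$$

The next lemma bounds the change in $P$ linearly in the decrease of $\Psi$. We write $\mathrm{TV}$ for total variation distance.

**Lemma 3.2.** *Delete some, but not all, of the leaves, together with the nodes left without a leaf below them. Let $P'$ and $\Psi'$ refer to the remaining tree. Then*

$$\mathrm{TV}(P_j,P_j')\le2^j(\Psi-\Psi'),\qquad j=1,\dots,J.$$

*Proof.* Give the deleted leaves the value $-a$ in (3.1), and let $a$ increase from $0$ to $\infty$. The law and the root value vary smoothly and converge to $P'$ and $\Psi'$.

Put $\theta(v)=-dV(v)/da$. Then $\theta(v)=\sum_wP(w\mid v)\theta(w)\ge0$. For a path $v_0,\dots,v_j$ from the root,

$$\frac{d}{da}\ln P_j(v_j)=\sum_{l=1}^j2^l\,[\theta(v_{l-1})-\theta(v_l)]\ge-2^j\theta(v_j),$$

because the coefficients of $\theta(v_0),\dots,\theta(v_{j-1})$ are positive. The negative parts of the derivatives $dP_j(v)/da$ therefore sum to at most

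$$2^j\sum_vP_j(v)\theta(v)=2^j\theta(v_0).$$

Integrating over $a$ completes the proof. ∎

We now assume that $X$ is $(N_i,r_i)$-localizable in $\|\cdot\|_{(i)}$ for every $i$. Put $J_i=\log_2N_i$, $J=\log_2N$, and

$$\eta:=\frac1{4N},\qquad\Lambda:=9mJ\ln(2mN),\qquad T:=\lceil4N^2\Lambda\rceil,\qquad S:=(2mN)^8.$$

Since $2mN\ge4$, these constants satisfy

$$mJ\ln(2S+1)\le\Lambda,\qquad 8mN^2T\le3(2mN)^6\le S.\tag{3.3}$$

For $0\le j\le J_i$, fix a $2^j$-step scheme in $\|\cdot\|_{(i)}$ of accuracy $\rho_{ij}:=2^{-j}N_ir_i$, and call it scheme $(i,j)$. Scheme $(i,0)$ has a single trial point $c_{i0}$. By (1.6),

$$\|x-c_{i0}\|_{(i)}\le\rho_{i0}\quad\forall x\in X,\qquad\text{so}\qquad D_i\le2N_ir_i.\tag{3.4}$$

A *test* is a tuple $g=(g_1,\dots,g_m)$ with $\|g_i\|_{(i),*}=1$. The selector keeps a list of tests, initially empty, whose length we denote by $\tau$.

The list assigns a *record* to each $x\in X$. The record has one column for each test and one row for each pair $(i,j)$ with $1\le j\le J_i$. To fill row $(i,j)$, start scheme $(i,j)$ and go through the tests in order. If the current trial point is $c$ and the test is $g$, then:

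- if $\langle g_i,c-x\rangle>\rho_{ij}$, write $+1$ and give the scheme the answer $g_i$;
- if $\langle g_i,c-x\rangle<-\rho_{ij}$, write $-1$ and give it the answer $-g_i$;
- otherwise write $0$ and keep the trial point.

By (1.6), fewer than $2^j$ answers are given, so there is always a current trial point. That point is determined by the list and the symbols in the row.

A *code* is an array with entries in $\{-1,0,1\}$, the same rows, and $S$ columns, in which row $(i,j)$ has fewer than $2^j$ nonzero entries. Given the current set $Q$, a code is *alive* if its first $\tau$ columns form the record of some $x\in Q$. Alive codes exist, since a record can be padded with zeros. The set of alive codes can only shrink when $Q$ shrinks or a test is appended. For an alive code $\sigma$, let $c_{ij}(\sigma)$ be the trial point of scheme $(i,j)$ after the first $\tau$ columns.

Arrange the alive codes as the leaves of a tree. The ancestor of $\sigma$ at depth $j$ consists of its rows $(i,j')$ with $j'\le j$. Let $P$ and $\Psi$ be given by (3.1). A node of depth $j-1$ has at most $(2S+1)^{m2^j}$ children, so (3.2) and (3.3) give $0\le\Psi\le\Lambda$.

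---

**Algorithm 2.** The joint selector

On receiving a set $Q$:

1. Update the alive codes and $P$.
2. While there is a test whose addition to the list would kill codes of total $P$-probability greater than $\eta$, append such a test and update the alive codes and $P$.
3. Put $\bar c_i=\mathbb E_P\,c_{iJ_i}(\sigma)$. Return a point $z\in Q$ minimizing $\max_i\|z-\bar c_i\|_{(i)}/r_i$.

---

Step 2 makes the different schemes agree, in every fixed direction, for most codes.

**Lemma 3.3.** *The list always has fewer than $T$ tests. After step 2, for every test $g$, a code $\sigma\sim P$ has both of the following properties with probability at least $1-2\eta$:*

*(a) its columns $\tau+1,\dots,T$ are zero;*

*(b) some $x\in Q$ satisfies $|\langle g_i,c_{ij}(\sigma)-x\rangle|\le\rho_{ij}$ for all $i$ and all $0\le j\le J_i$.*

*Proof.* By Lemma 3.2 with $j=J$, each appended test decreases $\Psi$ by more than $\eta/N=1/(4N^2)$. Since $\Psi$ never increases, $\tau<4N^2\Lambda\le T$.

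The tree, and hence $P$, is invariant under permutations of the columns $\tau+1,\dots,S$. A code has at most $2mN$ nonzero columns. By (3.3), property (a) therefore fails with probability at most

$$2mN\,\frac{T-\tau}{S-\tau}\le\frac{2mNT}{S}\le\eta .$$

By the stopping rule, $\sigma$ would survive the addition of $g$ with probability at least $1-\eta$. Suppose it would survive and that (a) holds. Then some $x\in Q$ has the same first $\tau$ columns as $\sigma$ and produces a zero column on $g$. This is (b) for $j\ge1$. The case $j=0$ follows from (3.4). ∎

We can now prove the geometric result.

**Theorem 3.4.** *Suppose that $X$ is $(N_i,r_i)$-localizable in $\|\cdot\|_{(i)}$ for $i=1,\dots,m$. Then Algorithm 2 is $(N_i,\Theta r_i)$-stable in $\|\cdot\|_{(i)}$ for all $i$ simultaneously, where*

$$\Theta:=63\,m\,(\log_2N)^2\ln(2mN).$$

*Proof.* We first show that the returned point satisfies

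$$\|z-\bar c_i\|_{(i)}\le2r_i\qquad\text{for all }i.\tag{3.5}$$

Fix a test $g$. For each alive code choose $x(\sigma)\in Q$, using the point from Lemma 3.3(b) whenever it exists. The mean $\bar x=\mathbb E_P\,x(\sigma)$ lies in $Q$. Since $\rho_{iJ_i}=r_i$,

$$\langle g_i,\bar x-\bar c_i\rangle\le r_i+2\eta D_i\le2r_i\qquad\text{for all }i.$$

Every tuple $(w_1,\dots,w_m)$ has the form $w_i=\|w_i\|_{(i),*}\,g_i$ for some test $g$. The minimax theorem now gives

$$\min_{x\in Q}\max_i\frac{\|x-\bar c_i\|_{(i)}}{r_i}=\max_{\sum_ir_i\|w_i\|_{(i),*}\le1}\ \min_{x\in Q}\sum_i\langle w_i,x-\bar c_i\rangle\le2,$$

which proves (3.5).

Next we compare two outputs, marking the quantities at the later one with primes. Fix $i$, and choose a test with $\langle g_i,\bar c_i-\bar c_i'\rangle=\|\bar c_i-\bar c_i'\|_{(i)}$. For $1\le j\le J_i$, put

$$d_j(\sigma):=\langle g_i,c_{ij}(\sigma)-c_{i,j-1}(\sigma)\rangle,$$

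and define $d_j'$ in the same way at the later time. The point $c_{i0}$ is fixed, so

$$\|\bar c_i-\bar c_i'\|_{(i)}=\sum_{j=1}^{J_i}\big(\mathbb E_P\,d_j-\mathbb E_{P'}\,d_j'\big).\tag{3.6}$$

Fix $j$. By Lemma 3.2, we can couple $\sigma\sim P$ and $\sigma'\sim P'$ so that their ancestors at depth $j$ differ with probability at most $2^j(\Psi-\Psi')$. We consider three cases.

- One of the two codes fails (a) or (b) of Lemma 3.3 at its own time. This has probability at most $4\eta$, and $|d_j-d_j'|\le2D_i$.
- Both codes satisfy (a) and (b), and the ancestors agree. By (a) for $\sigma$, the rows of this ancestor are zero in the columns of all tests appended between the two times. The relevant trial points are thus unchanged, and $d_j=d_j'$.
- Both codes satisfy (a) and (b), and the ancestors differ. By (b), both $|d_j|$ and $|d_j'|$ are at most $\rho_{ij}+\rho_{i,j-1}=3\rho_{ij}$.

Consequently, the $j$-th term of (3.6) is at most

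$$8\eta D_i+6\rho_{ij}2^j(\Psi-\Psi')\le4r_i+6N_ir_i(\Psi-\Psi').$$

Together with (3.5), this yields

$$\|z-z'\|_{(i)}\le4(J+1)r_i+6JN_ir_i(\Psi-\Psi').$$

Over $N_i$ nonoverlapping intervals, the decreases of $\Psi$ sum to at most $\Lambda$. The total movement is therefore at most

$$[4(J+1)+6J\Lambda]\,N_ir_i\le7J\Lambda N_ir_i=\Theta N_ir_i.\qquad∎$$

By Lemma 3.1 and Theorem 3.4, selectors that are separately $(N_i,\delta_i)$-stable can be replaced by one selector that is $(N_i,2\Theta\delta_i)$-stable in every norm. Combining Theorem 3.4 with Section 2 gives our main result.

**Theorem 3.5.** *Suppose that (1.5) holds and that $X$ is $(N_i,r_i)$-localizable in $\|\cdot\|_{(i)}$ for every $i$. Then Algorithm 1, with the selector in Algorithm 2, finds an $\varepsilon$-solution of (1.4) for*

$$\varepsilon=6\sum_{i=1}^m\frac{L_i(\Theta r_i)^{1+\nu_i}}{N_i^{\nu_i}},$$

*using at most $9(m+1)N_i\log_2N$ calls to the oracle of each $f_i$.*

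*Proof.* Apply Theorem 2.3 with $\delta_i=\Theta r_i$. By (3.4), $\Delta_0/\varepsilon\le N^3$. The number of stages is thus at most $\lceil3\log_{4/3}N\rceil\le8.3\log_2N$, and the bound follows. ∎

## 4 Application to $\ell_p$-constrained and saddle point problems

### 4.1 Separate complexity bounds on $\ell_p$ balls

Let $X\subseteq\{x:\|x\|_p\le R\}$ with $1\le p\le2$. For $p\le q\le\infty$, define

$$s(p,q):=\frac1p-\max\Big\{\frac1q-\frac12,\,0\Big\}\in[\tfrac12,1].$$

We use the following standard facts.

**(F1)** If a function is strongly convex on $X$ with modulus $\kappa$ and varies there by at most $\Omega$, then mirror descent is a $k$-step localization scheme of accuracy $\sqrt{2\Omega/(\kappa k)}$; see [16].

**(F2)** For $1<a\le2$, the function $\frac12\|\cdot\|_a^2$ is strongly convex in $\ell_a$ with modulus $a-1$. On $\mathbb R^d$ with $a=1+1/\ln(3d)$, it is therefore strongly convex in $\ell_1$ with modulus $1/(e^2\ln 3d)$.

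**(F3)** Under a log-concave probability density, every half-space containing the centroid has probability at least $1/e$. A real log-concave variable $Y$ satisfies $\Pr(|Y|>t\sqrt{\mathbb EY^2})\le e^{1-t}$; see [12].

The exponents in the next lemma are those of [14, 15]. We include a proof because we need the guarantee in the form (1.6).

**Lemma 4.1.** *For every power of two $N\ge2$, the set $X$ is $(N,r)$-localizable in $\ell_q$ with $r=\tilde{\mathcal O}(RN^{-s(p,q)})$. When $q<2$, the bound has an additional factor of at most $\sqrt{\ln3n}$.*

*Proof.* First let $q=2$. Given $k\ge2$, put

$$\beta=R(10/k)^{1/p},\qquad\zeta=\sqrt2\,\beta\,(1+\ln2k).$$

Let $\pi$ be the probability measure with density proportional to $\exp(-\|\xi\|_p^p/\beta^p)$. It is log-concave, and its coordinates are independent with variance $\beta^2\Gamma(3/p)/\Gamma(1/p)\le2\beta^2$.

Start from $U_0=\mathbb R^n$. At step $l$, let $u_l$ be the centroid of $\pi$ restricted to $U_{l-1}$, and let the trial point $c_l$ be the Euclidean projection of $u_l$ onto $X$. Put $a_l=g_l$ if $\|u_l-c_l\|_2\le\zeta$, and $a_l=(u_l-c_l)/\|u_l-c_l\|_2$ otherwise. Set

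$$U_l=\{u\in U_{l-1}:\langle a_l,u_l-u\rangle\ge0\}.$$

By (F3), $\pi(U_k)\le(1-1/e)^k$.

Suppose that some $x\in X$ has $\langle g_l,c_l-x\rangle>2\zeta$ for all $l$. Then $\langle a_l,u_l-x\rangle>\zeta$ for all $l$. Hence $U_k\supseteq x+A$, where

$$A=\{\xi:|\langle a_l,\xi\rangle|\le\zeta\ \text{ for all } l\le k\}.$$

The set $A$ is symmetric, and $\pi(A)\ge1/2$ by (F3). For $p\le2$ we have $\|x+\xi\|_p^p+\|x-\xi\|_p^p\le2\|x\|_p^p+2\|\xi\|_p^p$. Averaging the densities at $x+\xi$ and $x-\xi$ therefore gives

$$\pi(x+A)\ge e^{-(R/\beta)^p}\pi(A)\ge\tfrac12e^{-k/10}>(1-1/e)^k,$$

a contradiction. The scheme thus has accuracy $2\zeta\le29R(1+\ln2k)k^{-1/p}$, and this last bound is trivial for $k=1$. This proves the case $q=2$. The case $q>2$ follows, because a scheme for one norm also serves every smaller norm after the answers are rescaled.

Now let $p\le q<2$. By (F1) and (F2), $X$ is $(N,eR\sqrt{\ln(3n)/N})$-localizable in $\ell_p$. Apply Theorem 3.4 to the two norms $\ell_p$ and $\ell_2$, both with budget $N$. Write $1/q=(1-\theta)/p+\theta/2$, so that $\|u\|_q\le\|u\|_p^{1-\theta}\|u\|_2^{\theta}$. By Hölder's inequality, the resulting selector is $(N,\delta)$-stable in $\ell_q$ with

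$$\delta=\tilde{\mathcal O}\big(\sqrt{\ln 3n}\;R\,N^{-(1-\theta)/2-\theta/p}\big).$$

Since $(1-\theta)/2+\theta/p=s(p,q)$, Lemma 3.1 completes the proof. ∎

**Corollary 4.2.** *Let $\|\cdot\|_{(i)}=\|\cdot\|_{q_i}$ with $q_i\ge p$, and put $\kappa_i=s(p,q_i)(1+\nu_i)+\nu_i$. An $\varepsilon$-solution of (1.4) can be found with*

$$\tilde{\mathcal O}\Big(1+\big(L_iR^{1+\nu_i}/\varepsilon\big)^{1/\kappa_i}\Big)\tag{4.1}$$

*calls to the oracle of $f_i$, for all $i$ simultaneously. The hidden factor involves $\ln n$ only if some $q_i<2$.*

*Proof.* Let $N_i$ be the least power of two exceeding $A\,[1+(L_iR^{1+\nu_i}/\varepsilon)^{1/\kappa_i}]$, where $A\ge1$, and order the summands accordingly. We have $\kappa_i\ge1/2$. By Lemma 4.1, the error in Theorem 3.5 is then at most $\varepsilon A^{-1/2}$ times a polynomial in $m$, $\ln N$ and possibly $\ln n$. A sufficiently large $A$, polynomial in $m$ and the logarithms, makes this at most $\varepsilon$. ∎

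Taking $p=1$, $q_i=2$ and $\nu_i=1$ gives (1.8). If $f$ is instead $L$-smooth in $\ell_1$, while $h$ is $M$-smooth in $\ell_2$, the counts are $\tilde{\mathcal O}(\sqrt{L/\varepsilon})$ and $\tilde{\mathcal O}((M/\varepsilon)^{1/3})$.

### 4.2 Lower complexity bounds

The counts in (4.1) match the known lower bounds for a single function [5, 6]. For completeness, we give a version of the argument of Guzmán and Nemirovski [6].

**Proposition 4.3.** *Let $a_1,\dots,a_k$ have unit norm in $\|\cdot\|_{(i),*}$. Suppose that for all signs $\chi_1,\dots,\chi_k$, some $x\in X$ satisfies $\chi_l\langle a_l,x\rangle\le-r<0$ for every $l$. Then every deterministic method that makes fewer than $k$ calls to the oracle of $f_i$ has worst-case error at least*

$$\frac{L_i\,r^{1+\nu_i}}{4\,(30k\ln3k)^{\nu_i}},$$

*however often it calls the other oracles.*

*Proof.* Set the other summands to zero. Put $\beta=r/(4k)$ and $a=1+1/\ln(3k)$, and define

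$$F(y)=\max\Big\{\langle w,y\rangle-\tfrac\beta2\|w\|_a^2:\ w\in\mathbb R^k_+,\ \textstyle\sum_lw_l=1\Big\}.$$

Then $\max_ly_l-\beta/2\le F(y)\le\max_ly_l$. In the $\ell_\infty$ norm, $F$ is 1-Lipschitz and, by (F2), $H$-smooth with $H=30k\ln(3k)/r$. On the simplex, the partial derivatives of $\frac12\|w\|_a^2$ lie in $[0,1]$. The optimality conditions therefore force $w_l=0$ whenever $y_l<\max_jy_j-\beta$.

Let $x_1,\dots,x_k$ be the queries followed by the output, repeated if necessary. At $x_t$, choose an unused $a_l$ maximizing $|\langle a_l,x_t\rangle|$. Let $v_t=\pm a_l$, with the sign chosen so that $\langle v_t,x_t\rangle\ge0$. Define

$$G(x)=F\big((\langle v_t,x\rangle-2\beta t)_{t\le k}\big).$$

At $x_t$, all coordinates after the $t$-th are at least $2\beta$ below it. Near $x_t$, the function $G$ therefore depends only on $v_1,\dots,v_t$, so the construction is consistent with the oracle's answers.

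We have $G(x_k)\ge-2\beta k-\beta/2$ and $\min_XG\le-r-2\beta$, so the error is at least $r/2$. At distance $d$, the linearization error of $G$ is at most

$$\min\{2d,Hd^2/2\}\le2H^{\nu_i}d^{1+\nu_i}/(1+\nu_i).$$

Taking $f_i=L_iG/(2H^{\nu_i})$ proves the claim. ∎

Let $X$ be the whole $\ell_p$ ball, and let $k\le n$ be a power of two. The hypothesis then holds in $\ell_q$ with $r=Rk^{-s(p,q)}$. For $q\ge2$, take coordinate vectors. For $q<2$, take $a_l=k^{1/q-1}h_l$, where the $h_l$ are the rows of a Hadamard matrix. The point $x=-rk^{-1/q}\sum_l\chi_lh_l$ has the required inner products, and $\|x\|_p\le k^{1/p-1/2}\|x\|_2=R$.

The simplex in $\mathbb R^{2k}$ maps onto the unit $\ell_1$ ball by $(x',x'')\mapsto x'-x''$, so the same examples apply to it with $r$ halved. Thus, in large dimension, each count in (4.1) and (1.8) is optimal among deterministic methods up to logarithmic factors.

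### 4.3 Strongly convex and saddle point problems on the simplex

We return to (1.1) and to the two extensions studied in [10].

**Corollary 4.4.** *Suppose that $f+h$ in (1.1) is $\mu$-strongly convex in $\ell_2$. Up to factors polylogarithmic in $M/\varepsilon$, an $\varepsilon$-solution can be found with*

$$1+\min\big\{(L/\varepsilon)^{1/3},\sqrt{L/\mu}\big\}\quad\text{and}\quad1+\min\big\{(M/\varepsilon)^{1/3},\sqrt{M/\mu}\big\}$$

*evaluations of $\nabla f$ and $\nabla h$, respectively.*

*Proof.* If $x$ is a $\Delta$-solution, then the minimizer lies in $X'=\{u\in X:\|u-x\|_2^2\le2\Delta/\mu\}$. This set is $(N,r)$-localizable with $r=\tilde{\mathcal O}(1/N)$ by Lemma 4.1, and with $r=\sqrt{2\Delta/(\mu N)}$ by (F1). Apply Theorem 3.5 on $X'$ with target error $\Delta/2$, using the better bound for each summand. Start from the initial point of Algorithm 1, and repeat until $\Delta\le\varepsilon$. ∎

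Next consider the bilinear saddle point problem

$$\min_{x\in X}\Big\{f(x)+\max_{y\in Y}\,[\langle Kx,y\rangle-\psi(y)]\Big\},\tag{4.2}$$

with $X$ and $f$ as in (1.1). The set $Y$ is compact and convex, and $\psi$ is a known continuous convex function. Let $W:Y\to[0,\Omega]$ be continuous and strongly convex with modulus $\omega$ in a norm on $Y$. Let $\|K\|$ be the operator norm from $\ell_2$ to the dual of that norm.

**Corollary 4.5.** *An $\varepsilon$-solution of (4.2) can be found with $\tilde{\mathcal O}(1+(L/\varepsilon)^{1/3})$ evaluations of $\nabla f$ and*

$$\tilde{\mathcal O}\Big(1+\big(\|K\|\sqrt{\Omega/\omega}\,/\varepsilon\big)^{2/3}\Big)$$

*evaluations of $K$ and $K^T$.*

*Proof.* Subtract $\varepsilon W(y)/(2\Omega)$ inside the maximum. This changes the objective by at most $\varepsilon/2$. By [17, Theorem 1], the maximum becomes a smooth function $h$ with $M=2\|K\|^2\Omega/(\omega\varepsilon)$. Each gradient of $h$ costs one evaluation of $K$ and one of $K^T$. Now apply Corollary 4.2 with accuracy $\varepsilon/2$. ∎

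Algorithm 2 makes no oracle calls, but it is not computationally efficient. For (1.1), where both norms are Euclidean, it can be replaced by the Steiner point, whose movement was analyzed in [2]. Let $\xi$ be a standard Gaussian vector and let $h_Q$ be the support function of $Q$. The Steiner point is

$$\operatorname{st}(Q)=\mathbb E\,\arg\max_{x\in Q}\langle\xi,x\rangle=\mathbb E[\xi\,h_Q(\xi)].$$

For $Q'\subseteq Q\subseteq X$, the difference $d=h_Q(\xi)-h_{Q'}(\xi)$ lies in $[0,2\|\xi\|_\infty]$. For a unit vector $u$ and $a=2\sqrt{\ln k}$, we have $\mathbb E(\langle u,\xi\rangle-a)_+^2\le k^{-2}$. The Cauchy–Schwarz inequality then gives

$$\langle u,\operatorname{st}(Q)-\operatorname{st}(Q')\rangle\le a\,\mathbb E\,d+\frac2k\big(\mathbb E\|\xi\|_\infty^2\big)^{1/2}.$$

Over nonoverlapping intervals, the terms $\mathbb E\,d$ sum to at most $2\,\mathbb E\|\xi\|_\infty$. This selector is therefore $(k,\mathcal O(\sqrt{\ln(2n)\ln k}/k))$-stable for every $k\ge2$.

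The average of $\mathcal O(1/(\alpha\delta^2))$ independently sampled maximizers lies in $Q$. By Chebyshev's inequality, it is within $\delta$ of $\operatorname{st}(Q)$ with probability at least $1-\alpha$. Such errors add at most $2\delta$ to the stability parameter. Take $\delta=1/N$ and a union bound over the selector calls. When $X$ is a polytope, this attains (1.8), up to a power of $\ln n$ and with any fixed success probability, by solving polynomially many linear programs.

## 5 Conclusion

We have shown that gradient sliding needs only a localization guarantee for each summand in its own norm. Such guarantees can always be merged into one stable selector, and a recursive level method converts that selector into separate oracle bounds. On the simplex and on $\ell_p$ balls with $p\le2$, each summand is queried only as often as if it were minimized alone, up to logarithmic factors.

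The results have three limitations. The general selector is not efficient. The logarithmic factors depend on the largest budget, so the separation is not as exact as in (1.2). Finally, our hypothesis forces $r_i\ge D_i/(2N_i)$, so it does not exploit localization rates faster than $1/k$.
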